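\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Sh}{\operatorname{Shift}}
\newcommand{\low}{\operatorname{low}}

\title{Recognizing Digraphs with Tree Duality is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
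We consider the meta-question for arc consistency: given a finite relational structure $\cH$, does arc consistency solve the homomorphism problem for $\cH$? Equivalently, does $\cH$ have tree duality, or a set polymorphism? This question was known to be NP-hard and to lie in EXPTIME.

We show that it is EXPTIME-complete, and that it remains hard when $\cH$ is a core digraph. The same reduction shows that it is EXPTIME-hard to decide whether the basic linear programming relaxation solves the homomorphism problem.

We also find the obstructions for the version with lists. Arc consistency solves the list homomorphism problem for $\cH$ if and only if $\cH$ has a conservative commutative binary polymorphism and no path of constraints with lists defines a directed cycle of length at least two. We use this to show that the meta-question with lists is PSPACE-complete. Here hardness holds for structures with two binary relations.
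\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
For a finite relational structure $\cH$, the problem CSP($\cH$) asks whether an input structure has a homomorphism to $\cH$. The polymorphisms of $\cH$ determine which of the standard algorithms solve this problem. One therefore wants to recognize the structures that have polymorphisms of a given kind. This task is called the \emph{meta-question} \cite{CL}.

Kinne, Murali and Rafiey \cite{KMR} studied the meta-question for Maltsev polymorphisms and proposed an algorithm based on list polymorphisms. The Maltsev case was still listed as open in \cite{BW}, and another algorithm for it has since been announced \cite{DS}. We use neither algorithm. Our subject is the meta-question for arc consistency, which is part of the preprocessing in \cite{KMR} and in most other CSP algorithms.

Arc consistency keeps a list of values for each variable, and deletes a value when some constraint gives it no support. Feder and Vardi \cite{FV}, and Dalmau and Pearson \cite{DP}, showed that this solves CSP($\cH$) exactly when $\cH$ has a \emph{set polymorphism}. Such a structure is said to have \emph{width one}.

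A Maltsev polymorphism has a table of polynomial size, so its meta-question is in NP. A set polymorphism has a value for every nonempty subset of the domain, and the complexity of its meta-question has remained open. Larose, Loten and Tardif \cite{LLT} proved it NP-hard. Chen and Larose \cite[Table 1]{CL} list four versions: unrestricted, idempotent, conservative, and conservative for structures with at most binary relations. Their upper bound for each is EXPTIME. Their lower bounds are NP-hardness for the first version and only NL-hardness for the other three.

\paragraph{Graph Theory Motivation}
A digraph $H$ has \emph{tree duality} if, whenever a digraph $G$ has no homomorphism to $H$, some oriented tree has a homomorphism to $G$ but not to $H$. This notion was studied by Hell, Ne\v{s}et\v{r}il and Zhu \cite{HNZ}, and it is equivalent to width one \cite{FV}.

Tree duality depends only on the core of $H$, and finding the core is already hard. So the most natural recognition problem takes a core as its input. For cores, the two neighbouring properties are easy. The stronger property of finite duality can be recognized in polynomial time \cite{LLT}, and so can the weaker property of bounded width \cite[Corollary 3.10]{CL}. One might expect the same for tree duality.

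In the \emph{list homomorphism problem}, each vertex of the input comes with a list of permitted images. The relevant polymorphisms are then the conservative ones, and one looks for forbidden obstructions. Hell, Rafiey and Rafiey \cite{HRR} showed that, for a digraph, having a conservative set polymorphism, having conservative cyclic polymorphisms of all arities, and having a conservative semilattice polymorphism are equivalent. They also gave a polynomial time recognition algorithm. We ask how much of this remains true for structures with more than one relation, or with relations of higher arity.

\section{Our Results}

All structures are finite and are given by listing the tuples of their relations. Hardness refers to polynomial time many-one reductions. The definitions are in Section \ref{sec:prelim}. We begin with the problem without lists.

\begin{theorem}\label{thm:main}
Deciding whether a structure has a set polymorphism is EXPTIME-complete, and so is deciding whether it has an idempotent one. Both problems remain EXPTIME-hard for core digraphs.

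More precisely, for every language $\mathcal K$ in EXPTIME there is a polynomial time algorithm that maps a word $z$ to a prime $p\ge5$ and a core digraph $H$ such that:
\begin{itemize}
\item[(a)] if $z\notin\mathcal K$, then $H$ has an idempotent set polymorphism;
\item[(b)] if $z\in\mathcal K$, then $H$ has no cyclic polymorphism of arity $p$;
\item[(c)] in both cases, $H$ has idempotent totally symmetric polymorphisms of all arities less than $p$.
\end{itemize}
\end{theorem}

Since P $\ne$ EXPTIME, no polynomial time algorithm recognizes tree duality among core digraphs. By (c), all the digraphs in the theorem have bounded width (see the proof of \cite[Corollary 3.12]{CL}), so their homomorphism problems are themselves easy.

The basic linear programming relaxation solves CSP($\cH$) if and only if $\cH$ has symmetric polymorphisms of all arities \cite{KOTYZ}. The gap between (a) and (b) covers this property too. The reduction also applies to the list polymorphisms of \cite{KMR}.

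\begin{corollary}\label{cor:more}
\begin{itemize}
\item[(a)] It is EXPTIME-hard to decide whether a core digraph has symmetric polymorphisms of all arities. The same holds for cyclic polymorphisms of all arities.
\item[(b)] Given digraphs $G,H$ and lists $L$, it is EXPTIME-complete to decide whether there are idempotent totally symmetric list polymorphisms of all arities. Hardness holds for one fixed $G$ with seven vertices.
\end{itemize}
\end{corollary}

With lists, the obstructions can be described completely. A \emph{path relation} is a binary relation defined by a path of constraints with lists (Definition \ref{def:path}).

\begin{theorem}\label{thm:obstruction}
For a structure $\cH$ with domain $D$, the following are equivalent.
\begin{enumerate}
\item Arc consistency solves the list homomorphism problem for $\cH$; that is, $\cH$ has a conservative set polymorphism.
\item $\cH$ has a conservative cyclic polymorphism of each arity $k$ with $2\le k\le\max(2,|D|)$.
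\item $\cH$ has a conservative commutative binary polymorphism, and no path relation of $\cH$ is a directed cycle of length at least two.
\end{enumerate}
\end{theorem}

This extends the equivalence of conservative set and cyclic polymorphisms in \cite{HRR} from digraphs to all structures. It also shows that the basic linear programming relaxation and arc consistency solve the same list homomorphism problems. Without conservativity, cyclic polymorphisms of all arities need not give a set polymorphism \cite{CK}.

\begin{theorem}\label{thm:lists}
Deciding whether a structure has a conservative set polymorphism is PSPACE-complete. It remains PSPACE-hard for structures with two binary relations, each the graph of a partial bijection.
\end{theorem}

The hard structures in Theorem \ref{thm:lists} all have a conservative Maltsev polymorphism. Indeed, every partial bijection is preserved by the operation that sends $(a,b,c)$ to $c$ if $a=b$, and to $a$ otherwise.

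Theorems \ref{thm:main} and \ref{thm:lists} determine the complexity of all four versions in \cite{CL}.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\cH$ be a structure with domain $D$. For a set $X$ of tuples, $\pr_jX$ is the set of their $j$-th entries. We write $[m]=\{1,\dots,m\}$.

\begin{definition}[polymorphisms]
An operation $g:D^k\to D$ is a \emph{polymorphism} of $\cH$ if every relation of $\cH$ is closed under applying $g$ coordinatewise. It is \emph{idempotent} if $g(a,\dots,a)=a$ for all $a$, and \emph{conservative} if it always returns one of its arguments. It is \emph{cyclic} if its value is unchanged by a cyclic shift of the arguments, and \emph{symmetric} if its value is unchanged by every permutation of them. It is \emph{totally symmetric} if its value depends only on the set of its arguments.
\end{definition}

A structure is a \emph{core} if all its endomorphisms are automorphisms, and \emph{rigid} if its only endomorphism is the identity. If a core has a cyclic polymorphism $g$, then it has an idempotent one of the same arity: compose $g$ with the inverse of the automorphism $a\mapsto g(a,\dots,a)$.

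\begin{definition}[set polymorphism]
A \emph{set polymorphism} of $\cH$ is a map $f$ from the nonempty subsets of $D$ to $D$ such that
\begin{equation}\label{eq:set}
\bigl(f(\pr_1X),\dots,f(\pr_nX)\bigr)\in R
\end{equation}
for every $n$-ary relation $R$ of $\cH$ and every nonempty $X\subseteq R$. It is \emph{idempotent} if $f(\{a\})=a$ for all $a$, and \emph{conservative} if $f(S)\in S$ for all $S$.
\end{definition}

A totally symmetric polymorphism of arity $k$ is the same thing as a map on the nonempty sets of size at most $k$ that satisfies \eqref{eq:set} whenever $|X|\le k$. Hence $\cH$ has a set polymorphism if and only if it has totally symmetric polymorphisms of all arities. The same holds with ``idempotent'' or ``conservative'' added on both sides.

\begin{definition}[arc consistency]
An instance consists of finitely many variables and constraints. A constraint $C$ is a tuple of variables $(x_1,\dots,x_n)$ together with an $n$-ary relation $R$ of $\cH$. Given lists $L(x)\subseteq D$, put
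\[
R_C=R\cap\bigl(L(x_1)\times\dots\times L(x_n)\bigr).
\]
The lists are \emph{arc consistent} if they are nonempty and $\pr_jR_C=L(x_j)$ for all $C$ and $j$.

Arc consistency \emph{solves} CSP($\cH$) if every instance with arc consistent lists has a homomorphism to $\cH$. It \emph{solves the list homomorphism problem} if this homomorphism can always be chosen to send each $x$ into $L(x)$.
\end{definition}

We recall why these two properties are equivalent to having a set polymorphism and a conservative set polymorphism, respectively \cite{FV,DP}. If $f$ is a set polymorphism and $L$ is arc consistent, then $x\mapsto f(L(x))$ is a homomorphism, by \eqref{eq:set} with $X=R_C$. Conversely, take the nonempty sets $S\subseteq D$ as variables, with a constraint $R$ on $(\pr_1X,\dots,\pr_nX)$ for every nonempty $X\subseteq R$. The lists $L(S)=S$ are arc consistent, and the homomorphisms of this instance are the set polymorphisms.

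\begin{definition}[path relation]\label{def:path}
A \emph{step} of $\cH$ is a binary relation of the form
\[
\{(r_j,r_{j'}) : r\in R\cap(L_1\times\dots\times L_n)\},
\]
where $R$ is an $n$-ary relation of $\cH$, $j\ne j'$, and $L_1,\dots,L_n\subseteq D$. A \emph{path relation} is a composition of one or more steps. A \emph{directed cycle of length $k$} is a relation $\{(a_1,a_2),\dots,(a_{k-1},a_k),(a_k,a_1)\}$ with $a_1,\dots,a_k$ distinct.
\end{definition}

Every conservative polymorphism preserves every path relation. If $E$ is a path relation and $Y\subseteq D$, then $E\cap Y^2$ is a path relation, since we can shrink the lists at the two ends.

\begin{definition}[list polymorphism \cite{KMR}]
Let $G,H$ be digraphs, with lists $L(x)\subseteq V(H)$ for $x\in V(G)$. A \emph{list polymorphism} of arity $k$ is a family of operations $h_x:L(x)^k\to L(x)$ with the following property. If $xy$ is an arc of $G$, and $a_1b_1,\dots,a_kb_k$ are arcs of $H$ from $L(x)$ to $L(y)$, then $h_x(a_1,\dots,a_k)\,h_y(b_1,\dots,b_k)$ is an arc of $H$. The family is idempotent, or totally symmetric, if every $h_x$ is.
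\end{definition}

\subsection{From Many Relations to Two Relations to Digraphs}

Suppose that the relations $R_1,\dots,R_m$ of $\cH$ all have the same arity $n$. Let $\cH^\sharp$ be the structure with domain $D\times[m]$ and the two relations
\begin{align*}
N&=\{((a,\ell),(a,\ell+1)) : a\in D,\ 1\le \ell<m\},\\
R^\sharp&=\{((a_1,\ell),\dots,(a_n,\ell)) : \ell\in[m],\ (a_1,\dots,a_n)\in R_\ell\}.
\end{align*}
We call $D\times\{\ell\}$ the $\ell$-th \emph{layer}.

\begin{lemma}\label{lem:layers}
\begin{itemize}
\item[(a)] If $\cH$ has an idempotent (respectively, conservative) totally symmetric polymorphism of arity $k$, then so does $\cH^\sharp$.
\item[(b)] If $\cH^\sharp$ has a cyclic polymorphism of arity $k$, then so does $\cH$.
\item[(c)] If $\cH$ is rigid, then so is $\cH^\sharp$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) View the given polymorphism as a map $f$ on sets of size at most $k$. For a nonempty $S\subseteq D\times[m]$ of size at most $k$, let $\ell$ be the lowest layer that meets $S$, and put
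\[
f^\sharp(S)=\bigl(f(\{a:(a,\ell)\in S\}),\ell\bigr).
\]
If $X\subseteq N$, then the lowest parts of $\pr_1X$ and $\pr_2X$ are copies of the same set in consecutive layers. If $X\subseteq R^\sharp$, then all projections of $X$ have the same lowest layer $\ell$, and their parts in this layer are the projections of a nonempty subset of $R_\ell$. In both cases \eqref{eq:set} holds when $|X|\le k$. Idempotence and conservativity are inherited from $f$.

(b), (c) Let $g$ be a polymorphism of $\cH^\sharp$ of arity $k$, and let $a_1,\dots,a_k\in D$. The values $g((a_1,\ell),\dots,(a_k,\ell))$ for $\ell=1,\dots,m$ form a directed walk with $m$ vertices in $N$. So there is an element $g'(a_1,\dots,a_k)\in D$ with
\[
g((a_1,\ell),\dots,(a_k,\ell))=(g'(a_1,\dots,a_k),\ell)\qquad\text{for all }\ell.
\]
Applying $g$ to tuples of $R^\sharp$ in layer $\ell$ shows that $g'$ preserves $R_\ell$. If $g$ is cyclic, then so is $g'$, which proves (b). The case $k=1$ proves (c).
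\end{proof}

To pass to digraphs we use the construction of Bul\'in, Deli\'c, Jackson and Niven.

\begin{theorem}[\cite{BDJN}]\label{thm:bdjn}
From a structure $\cH$ with a single nonempty relation one can construct, in polynomial time, a digraph $H$ with the following properties.
\begin{itemize}
\item[(a)] $H$ is a core if and only if $\cH$ is a core.
\item[(b)] For each $k$, $H$ has an idempotent totally symmetric polymorphism of arity $k$ if and only if $\cH$ does. The same holds for idempotent cyclic polymorphisms.
\end{itemize}
\end{theorem}

In \cite{BDJN}, part (b) is proved for every idempotent system of linear identities that holds in the zigzag $0\to1\leftarrow2\to3$ and in which each identity has the same variables on both sides. Our two systems are of this kind, because the minimum of any number of arguments is a polymorphism of the zigzag.

\section{Constructions and Algorithm}

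\paragraph{An overview of the reductions}
We encode a configuration of a Turing machine as a set with one element for each tape cell. Giving each cell its own component is an old idea. It appears in Kozen's proof that automata intersection is hard \cite{Kozen}, and related encodings are used for inverse automata \cite{BMMW} and for expressibility \cite{Willard}.

The difficulty here is that a set polymorphism must be defined on all sets, and most sets do not encode a configuration. We therefore take a prime number $p$ of cells and add a relation that rotates them. Rotation acts freely on the nonempty proper sets of cells. So a set that misses a cell can be given a value in a uniform way, whatever the machine does. On the sets that meet every cell, the rotation forces a value, and the computation carries that value along.

\paragraph{Rule systems}
A \emph{rule system} of arity $n\in\{2,3\}$ consists of a prime $p\ge5$, a finite linearly ordered alphabet $\Lambda$, two words $s,t\in\Lambda^p$, and a list of rules. Positions are indexed by $\Zp=\{0,\dots,p-1\}$. A \emph{rule} $\rho$ gives, for each $i\in\Zp$, a relation $\rho_i\subseteq\Lambda^n$ that is either a single tuple or the diagonal $\{(a,\dots,a):a\in\Lambda\}$. An $n$-tuple of words \emph{fits} $\rho$ if, for every $i$, its letters at position $i$ form a tuple of $\rho_i$.

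For arity $3$, the \emph{derivable} words form the least set that contains $s$, and that contains $w$ whenever it contains $u,v$ and $(u,v,w)$ fits a rule. For arity $2$, join $u$ and $v$ by an undirected edge if $(u,v)$ fits a rule. The \emph{reachable} words are those in the connected component of $s$.

\begin{lemma}\label{lem:rules}
It is EXPTIME-hard to decide whether $t$ is derivable in a rule system of arity $3$. It is PSPACE-hard to decide whether $t$ is reachable in a rule system of arity $2$.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating one-tape machine in polynomial space \cite{CKS}. We may assume that each non-halting configuration has two successors, possibly equal. We may also assume that the machine starts on cell $1$, never moves left of it, and erases the tape and returns to cell $1$ before it accepts.

Given an input, choose a prime $p\ge5$ of polynomial size such that the head stays in cells $1,\dots,p-2$. Let $\Lambda$ consist of the tape symbols and the pairs (state, tape symbol). A configuration is a word in $\Lambda^p$ in which exactly one letter is a pair. Let $s$ be the accepting configuration just described, and let $t$ be the initial configuration.

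A move changes only the three cells centred at the head. Consider a head position in $\{1,\dots,p-2\}$ and a non-halting content $w$ of these three cells. Let $w',w''$ be their contents after the two moves. If the state is universal, we write one rule that prescribes $(w',w'',w)$ on the three cells. If it is existential, we write two rules, which prescribe $(w',w',w)$ and $(w'',w'',w)$. All rules are diagonal on the other cells. There are polynomially many rules, and they express the inductive definition of acceptance. So $t$ is derivable if and only if the machine accepts.

For a language in PSPACE, use a deterministic machine with the same conventions, and rules that prescribe $(w',w)$. The neighbours of a configuration are then its successor and its predecessors. If the machine accepts, then $t$ is reachable. For the converse we use the usual argument for symmetric computation \cite{LP}. Suppose that the run from $u$ ends in $s$. Then so does the run from every predecessor of $u$, and from the successor of $u$ if there is one. Hence the run from every reachable word ends in $s$.
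\end{proof}

\paragraph{Columns}
Fix a rule system of arity $n$. We call $\{i\}\times\Lambda$ the $i$-th \emph{column} of $\Zp\times\Lambda$. The \emph{support} of a set $S\subseteq\Zp\times\Lambda$ is the set of $i$ such that $S$ meets column $i$. We say that $S$ is \emph{full} if its support is $\Zp$. For $i$ in the support, $\low_iS$ is the least element of $S$ in column $i$. For words $u,v$ and a rule $\rho$, put
\begin{align*}
\widehat u&=\{(i,u_i):i\in\Zp\},\\
T_\rho&=\{((i,a_1),\dots,(i,a_n)) : i\in\Zp,\ (a_1,\dots,a_n)\in\rho_i\},\\
\Sh_{u,v}&=\{((i,u_i),(i+1,v_{i+1})) : i\in\Zp\}.
\end{align*}

Since $p$ is prime, no nonzero translation of $\Zp$ fixes a nonempty proper subset. So we can choose $\kappa(I)\in I$ for every nonempty proper $I\subset\Zp$ in such a way that
\[
\kappa(I+1)=\kappa(I)+1 .
\]
To do so, make an arbitrary choice for one set in each orbit and translate it. For a nonempty set $S$ with support $I\ne\Zp$, define
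\[
f_0(S)=\low_{\kappa(I)}S\in S.
\]
The reductions never have to compute $\kappa$ or $f_0$.

\begin{lemma}\label{lem:columns}
Let $R$ be one of the relations $T_\rho$ or $\Sh_{u,v}$, and let $X\subseteq R$ be nonempty.
\begin{itemize}
\item[(a)] If $R=T_\rho$, then all projections of $X$ have the same support. For each $i$ in this support, $(\low_i\pr_1X,\dots,\low_i\pr_nX)\in T_\rho$.
\item[(b)] If $R=T_\rho$ and one projection of $X$ has the form $\widehat w$, then all projections have this form, and the corresponding words fit $\rho$.
\item[(c)] Either all projections of $X$ are full or none is. If none is, then $f_0$ satisfies \eqref{eq:set} for $X$. If all are and $R=\Sh_{u,v}$, then they are $\widehat u$ and $\widehat v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each tuple of $T_\rho$ lies within one column, so the supports agree. If $\rho_i$ is a single tuple, then the displayed tuple is its copy in column $i$. If $\rho_i$ is the diagonal, then the projections of $X$ agree in column $i$, and so do their least elements.

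(b) A tuple of $\rho_i$ is determined by any one of its entries. Hence $X$ has exactly one tuple in each column.

(c) For $T_\rho$ this follows from (a). A subset of $\Sh_{u,v}$ is given by a set $I$ of indices, and its projections have supports $I$ and $I+1$. If $I=\Zp$, the projections are $\widehat u$ and $\widehat v$. Otherwise let $i=\kappa(I)$. Then $f_0$ maps the projections to $(i,u_i)$ and $(i+1,v_{i+1})$, which form a pair in $\Sh_{u,v}$.
\end{proof}

\paragraph{The structure $\cA$}
Take a rule system of arity $3$ and two new elements $\bot<\top$. Let
\[
\mathrm{Horn}=\{\bot,\top\}^3\setminus\{(\top,\top,\bot)\}.
\]
The structure $\cA$ has domain $(\Zp\times\Lambda)\cup\{\bot,\top\}$ and the following relations:
\begin{enumerate}
\item the binary relation $\Sh_{s,s}\cup\{(\top,\top)\}$;
\item the ternary relation $T_\rho\cup\mathrm{Horn}$, for each rule $\rho$;
\item the unary relation $\widehat t\cup\{\bot\}$;
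\item the unary relation $\{a\}$, for each element $a$.
\end{enumerate}
The relations in item 4 make $\cA$ rigid.

\paragraph{The structure $\cB$}
Take a rule system of arity $2$. The structure $\cB$ has domain $\Zp\times\Lambda$. Its relations are $\Sh_{s,t}$ and the relations $T_\rho$. Each of them is the graph of a partial bijection.

\paragraph{The algorithm for lists}
Algorithm \ref{alg} searches nondeterministically for a violation of condition 3 of Theorem \ref{thm:obstruction}. It stores the current path relation, but not the path that defines it.

\begin{algorithm}[ht]
\caption{FindObstruction}\label{alg}
\begin{algorithmic}[1]
\Function{FindObstruction}{$\cH$}
\If{no conservative commutative binary operation is a polymorphism of $\cH$}
\State \textbf{accept}
\EndIf
\State guess a step $E$ of $\cH$
\While{$E$ is not a directed cycle of length at least two}
\State guess a step $E'$ of $\cH$, and replace $E$ by the composition of $E$ and $E'$
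\EndWhile
\State \textbf{accept}
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Example, a binary counter:}
The smallest instance on which arc consistency fails can be exponentially large. Let $\Lambda=\{0,1\}$, and read words as binary numbers with the least significant digit first. For $0\le j<p$, take the rule that is $\{(1,0)\}$ at positions below $j$, is $\{(0,1)\}$ at position $j$, and is diagonal above $j$. Then $(u,v)$ fits some rule exactly when $v=u+1$. Let $s=0$ and $t=2^p-1$. The structure $\cB$ has $2p$ elements and $p+1$ relations.

Take a variable $x_u$ for each word $u$. Put the appropriate constraint $T_\rho$ on each pair $(x_u,x_{u+1})$, and put $\Sh_{s,t}$ on $(x_s,x_t)$. The lists $L(x_u)=\widehat u$ are arc consistent. There is no homomorphism: the constraints $T_\rho$ put all variables in one column, and the last constraint forbids this.

Now take any instance with arc consistent lists and fewer than $2^p$ variables. For some word $w$, the set $\widehat w$ is not a list. Send $x$ to $f_0(L(x))$ if $L(x)$ is not full. Send $x$ to $\low_0L(x)$ if $L(x)=\widehat u$ with $u<w$, and to $\low_1L(x)$ in the remaining cases. This is a homomorphism by Lemma \ref{lem:columns}. Indeed, two consecutive words other than $w$ lie on the same side of $w$, and a constraint $\Sh_{s,t}$ with full lists forces $s<w<t$. So the smallest instance on which arc consistency fails has exactly $2^p$ variables.

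\section{Proofs and Analysis}

\subsection{The Lower Bounds}

For an operation $c$ of arity $p$ and a word $u$, write
\[
c[u]=c\bigl((0,u_0),(1,u_1),\dots,(p-1,u_{p-1})\bigr).
\]
If $c$ is cyclic, then applying $c$ to the $p$ pairs of $\Sh_{u,v}$, in their natural order, gives the pair $(c[u],c[v])$.

\begin{lemma}\label{lem:A}
If $t$ is derivable, then $\cA$ has no cyclic polymorphism of arity $p$. If $t$ is not derivable, then $\cA$ has an idempotent set polymorphism. In both cases $\cA$ has idempotent totally symmetric polymorphisms of all arities less than $p$.
\end{lemma}

\begin{proof}
Let $c$ be a cyclic polymorphism of arity $p$. The pair $(c[s],c[s])$ lies in the binary relation of $\cA$, whose only loop is $(\top,\top)$. So $c[s]=\top$. If $(u,v,w)$ fits $\rho$, then $(c[u],c[v],c[w])\in T_\rho\cup\mathrm{Horn}$. Hence $c[u]=c[v]=\top$ implies $c[w]=\top$. By induction, $c[w]=\top$ for every derivable $w$. But $c[t]\in\widehat t\cup\{\bot\}$, so $t$ is not derivable. This proves the first statement.

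For the other two, define $f$ on the nonempty subsets of the domain by the first case that applies:
\[
f(S)=
\begin{cases}
\min(S\cap\{\bot,\top\}) & \text{if $S$ meets $\{\bot,\top\}$},\\
f_0(S) & \text{if $S$ is not full},\\
\top & \text{if $S=\widehat u$ for a derivable word $u$},\\
\bot & \text{otherwise}.
\end{cases}
\]
A singleton is never full, so $f$ is idempotent and preserves the relations $\{a\}$. Let $X$ be a nonempty subset of one of the other relations. Each tuple of $X$ has either all of its entries in $\{\bot,\top\}$ or none of them. Call the tuples of the first kind \emph{Boolean}. We check \eqref{eq:set} in three cases.

\medskip\noindent\textbf{Case a.} $X$ contains a Boolean tuple. Then the tuple in \eqref{eq:set} is the coordinatewise minimum of the Boolean tuples of $X$. The relations $\{(\top,\top)\}$, $\mathrm{Horn}$ and $\{\bot\}$ are closed under minimum, so \eqref{eq:set} holds.

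\medskip\noindent\textbf{Case b.} $X$ contains no Boolean tuple, and its projections are not full. For the binary and ternary relations, apply Lemma \ref{lem:columns}(c). For the unary relation, use $f_0(X)\in X$.

\medskip\noindent\textbf{Case c.} $X$ contains no Boolean tuple, and its projections are full. For the binary relation, both projections are $\widehat s$, and $f(\widehat s)=\top$. For a ternary relation, all three values of $f$ lie in $\{\bot,\top\}$. If the first two are $\top$, then the first two projections are $\widehat u$ and $\widehat v$ with $u,v$ derivable. By Lemma \ref{lem:columns}(b), the third is $\widehat w$, where $(u,v,w)$ fits the rule. So $w$ is derivable and the third value is $\top$. Thus the triple of values lies in $\mathrm{Horn}$. For the unary relation, $X=\widehat t$, and \eqref{eq:set} holds if $t$ is not derivable.

\medskip
So $f$ is a set polymorphism when $t$ is not derivable. In every case, the only $X$ for which \eqref{eq:set} can fail is $\widehat t$, which has $p$ elements. This proves the last statement.
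\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Membership in EXPTIME is \cite[Proposition 5.3]{CL}. The idempotent problem reduces to the general one by adding all singleton relations.

Let $\mathcal K$ be in EXPTIME and let $z$ be a word. By Lemma \ref{lem:rules}, we can construct a rule system of arity $3$ in which $t$ is derivable if and only if $z\in\mathcal K$. Build $\cA$, and make all its relations ternary by repeating the last coordinate. This does not change its polymorphisms. Form $\cA^\sharp$. Let $\cA^*$ have the same domain as $\cA^\sharp$ and the single relation $N\times R^\sharp$, of arity five. Both factors are nonempty, so $\cA^*$ and $\cA^\sharp$ have the same polymorphisms. Finally, let $H$ be the digraph that Theorem \ref{thm:bdjn} gives for $\cA^*$. Each step takes polynomial time.

By Lemma \ref{lem:layers}(c), $\cA^*$ is rigid, so $H$ is a core. By Lemma \ref{lem:layers}(a) and Theorem \ref{thm:bdjn}(b), idempotent totally symmetric polymorphisms of each arity pass from $\cA$ to $H$. Together with Lemma \ref{lem:A}, this proves (a) and (c).

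Suppose that $H$ has a cyclic polymorphism of arity $p$. Since $H$ is a core, it has an idempotent one. By Theorem \ref{thm:bdjn}(b) and Lemma \ref{lem:layers}(b), $\cA$ has a cyclic polymorphism of arity $p$. Then $z\notin\mathcal K$ by Lemma \ref{lem:A}, which proves (b).

A set polymorphism gives cyclic polymorphisms of all arities. So $H$ has a set polymorphism, idempotent or not, if and only if $z\notin\mathcal K$. Hardness follows because EXPTIME is closed under complement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:more}]
Totally symmetric operations are symmetric, and symmetric operations are cyclic. So (a) follows from Theorem \ref{thm:main}(a),(b).

For the lower bound in (b), write the structure $\cA^*$ above as $(D;R)$, with $R\subseteq D^5$. Let $G$ have vertices $x,y,z_1,\dots,z_5$ and arcs $xz_j$ and $yz_j$ for $j\in[5]$. The vertex set of $H$ is the disjoint union of the lists
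\[
L(x)=D,\qquad L(y)=R,\qquad L(z_j)=D\times\{j\}.
\]
Its arcs are $a\to(a,j)$ for $a\in D$, and $r\to(r_j,j)$ for $r\in R$. In a list polymorphism, the arc $xz_j$ forces $h_{z_j}$ to be a copy of $h_x$. The arcs $yz_j$ then force $h_y$ to be $h_x$ applied coordinatewise, so $h_x$ preserves $R$. Conversely, each polymorphism of $\cA^*$ gives a list polymorphism in this way. This correspondence respects idempotence and total symmetry, which proves hardness.

For the upper bound, form the structure with domain $\{(x,a):a\in L(x)\}$. It has a unary relation $\{x\}\times L(x)$ for each vertex $x$ of $G$. For each arc $xy$ of $G$, it has the binary relation given by the arcs of $H$ from $L(x)$ to $L(y)$. Its polymorphisms restrict to list polymorphisms. Conversely, a list polymorphism extends to a polymorphism by sending all tuples that involve two different vertices of $G$ to one fixed element. Both directions respect idempotence and total symmetry. So the problem reduces to the existence of an idempotent set polymorphism.
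\end{proof}

\begin{lemma}\label{lem:B}
If $t$ is reachable, then $\cB$ has no cyclic polymorphism of arity $p$. If $t$ is not reachable, then $\cB$ has a conservative set polymorphism.
\end{lemma}

\begin{proof}
Let $c$ be a cyclic polymorphism of arity $p$. If $(u,v)$ fits $\rho$, then $(c[u],c[v])\in T_\rho$, so $c[u]$ and $c[v]$ lie in the same column. Thus $c[u]$ lies in the column of $c[s]$ for every reachable $u$. On the other hand, $(c[s],c[t])\in\Sh_{s,t}$, so $c[t]$ lies in the next column. Hence $t$ is not reachable.

Now suppose that $t$ is not reachable. Put $f(S)=f_0(S)$ if $S$ is not full. Put $f(S)=\low_0S$ if $S=\widehat u$ for a reachable word $u$, and $f(S)=\low_1S$ for all other full sets. This map is conservative. By Lemma \ref{lem:columns}(c), it suffices to check \eqref{eq:set} when the projections of $X$ are full.

If $X\subseteq T_\rho$, then Lemma \ref{lem:columns}(b) shows that one projection encodes a reachable word if and only if the other does. So $f$ uses the same column for both, and Lemma \ref{lem:columns}(a) applies. If $X\subseteq\Sh_{s,t}$, then the projections are $\widehat s$ and $\widehat t$. They are mapped to $(0,s_0)$ and $(1,t_1)$, which form a pair in $\Sh_{s,t}$.
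\end{proof}

\subsection{The Obstructions with Lists}

We use the method by which Bulatov \cite{Bulatov} solved CSPs over 2-semilattices: pass to strongly connected parts, and then to classes of maximal congruences. In his setting, a stronger consistency condition allows the classes to be chosen coherently. We have only arc consistency, and will use the absence of directed cycles instead.

A \emph{2-semilattice} is a nonempty set $A$ with a binary operation satisfying
\[
aa=a,\qquad ab=ba,\qquad a(ab)=ab .
\]
All our 2-semilattices are finite. A conservative commutative operation satisfies these laws, and the laws pass to products, subalgebras and quotients.

Write $a\to b$ if $ab=b$. An \emph{ideal} is a nonempty set $J\subseteq A$ with $JA\subseteq J$. Since $a\to ab$, the ideals are exactly the nonempty sets closed under $\to$. Any two ideals intersect, because both contain the product of an element of one with an element of the other. So $A$ has a least ideal, which we denote by $A^\circ$. We call $A$ \emph{strong} if $A^\circ=A$. We need two facts.
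\begin{itemize}
\item[(F1)] $A^\circ$ is strong. Indeed, a subset of $A^\circ$ that is closed under $\to$ in $A^\circ$ is closed under $\to$ in $A$.
\item[(F2)] A surjective homomorphism from $A$ to $B$ maps $A^\circ$ onto $B^\circ$. Indeed, images and preimages of ideals are ideals. In particular, a quotient of a strong 2-semilattice is strong.
\end{itemize}

A nonempty subalgebra $B$ of $A$ is \emph{absorbing} if some term takes a value in $B$ whenever all but at most one of its arguments lie in $B$. We use the following case of the Absorption Theorem of Barto and Kozik. It applies because an idempotent commutative binary operation is a Taylor operation.

\begin{theorem}[\cite{BK}]\label{thm:absorption}
Let $A_1,A_2$ be finite 2-semilattices with no proper absorbing subalgebras. Let $Q$ be a subalgebra of $A_1\times A_2$ that projects onto both factors and is connected as a bipartite graph. Then $Q=A_1\times A_2$.
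\end{theorem}

A \emph{maximal} congruence of $A$ is one that is maximal among the congruences other than $A^2$. The next lemma is a form of Bulatov's results on subdirect products \cite{Bulatov}. We include a short proof.

\begin{lemma}\label{lem:classes}
Let $A$ be a strong 2-semilattice, and let $\beta,\gamma$ be congruences of $A$.
\begin{itemize}
\item[(a)] If $\alpha$ is a maximal congruence and $\beta\not\subseteq\alpha$, then every $\alpha$-class meets every $\beta$-class.
\item[(b)] If $\alpha$ is a maximal congruence and $\beta\cap\gamma\subseteq\alpha$, then $\beta\subseteq\alpha$ or $\gamma\subseteq\alpha$.
\item[(c)] Let $\alpha_1,\dots,\alpha_k$ be distinct maximal congruences, and let $K_i$ be a class of $\alpha_i$. Let $B$ be a class of $\beta$ such that $B\subseteq K_i$ whenever $\beta\subseteq\alpha_i$. Then $B\cap K_1\cap\dots\cap K_k\ne\emptyset$.
\end{itemize}
\end{lemma}

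\begin{proof}
(a) First we show that a strong 2-semilattice has no proper absorbing subalgebra. Let $B$ be absorbing, let $b\in B$, and let $b\to a$. Give the value $a$ to one variable that occurs in the absorbing term, and the value $b$ to all other variables. Since $aa=ab=ba=a$ and $bb=b$, the term evaluates to $a$. So $a\in B$. Thus $B$ is an ideal, and it is the whole algebra.

The quotients $A/\alpha$ and $A/\beta$ are strong by (F2). The image of $A$ in their product projects onto both factors. It is connected because the join of $\alpha$ and $\beta$ is $A^2$. By Theorem \ref{thm:absorption}, it is the whole product.

(b) Suppose that neither $\beta$ nor $\gamma$ is contained in $\alpha$. The quotient $A/\alpha$ is strong and has at least two elements. So there are distinct $\alpha$-classes $K,K'$ with $KK'\subseteq K'$. Choose $v\in K'$. By (a), there is $u\in K$ with $u\mathrel\gamma v$. Put $v'=uv$. Then $v'\in K'$ and $u\mathrel\gamma v'$. By (a) again, there is $w\in K$ with $w\mathrel\beta v'$.

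Consider $uw\in K$ and $v'w\in K'$. They are $\gamma$-related, because $u\mathrel\gamma v'$. They are also $\beta$-related, because
\[
uw\mathrel\beta uv'=v'\qquad\text{and}\qquad v'w\mathrel\beta v'v'=v'.
\]
They lie in different $\alpha$-classes, so $\beta\cap\gamma\not\subseteq\alpha$.

(c) Put $\beta_i=\beta\cap\alpha_1\cap\dots\cap\alpha_i$ and $B_i=B\cap K_1\cap\dots\cap K_i$. Suppose by induction that $B_{i-1}$ is nonempty, so that it is a class of $\beta_{i-1}$. If $\beta\subseteq\alpha_i$, then $B_i=B_{i-1}$. Otherwise none of $\beta,\alpha_1,\dots,\alpha_{i-1}$ is contained in $\alpha_i$. Then $\beta_{i-1}\not\subseteq\alpha_i$ by (b), and $B_{i-1}$ meets $K_i$ by (a).
\end{proof}

The following lemma is the main part of Theorem \ref{thm:obstruction}.

\begin{lemma}\label{lem:main}
Suppose that $\cH$ has a conservative commutative binary polymorphism, and that no path relation of $\cH$ is a directed cycle of length at least two. Then every instance with arc consistent lists has a homomorphism to $\cH$ that respects the lists.
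\end{lemma}

\begin{proof}
Shrink the given lists to arc consistent lists $L$ for which $\sum_x|L(x)|$ is as small as possible. Arc consistent singleton lists define a homomorphism, so it suffices to show that every $L(x)$ is a singleton.

The given polymorphism makes each $L(x)$ and each $R_C$ a 2-semilattice. Let $C$ be a constraint on $(x_1,\dots,x_n)$. By (F2), $\pr_jR_C^\circ=L(x_j)^\circ$ for all $j$. So the lists $L(x)^\circ$ are arc consistent. By minimality, every $L(x)$ is strong, and therefore $\pr_jR_C^\circ=L(x_j)$.

A \emph{node} is a pair $(x,\theta)$, where $\theta$ is a maximal congruence of $L(x)$. For a constraint $C$ as above, a position $j$ and a node $(x_j,\theta)$, let $\alpha^C_{j,\theta}$ be the kernel of the surjective homomorphism
\[
R_C^\circ\longrightarrow L(x_j)/\theta,\qquad r\longmapsto r_j/\theta .
\]
It is a maximal congruence of $R_C^\circ$. If $j\ne j'$ and $\alpha^C_{j,\theta}=\alpha^C_{j',\theta'}$, then there is a bijection $\sigma$ from $L(x_j)/\theta$ to $L(x_{j'})/\theta'$ such that
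\begin{equation}\label{eq:link}
r_{j'}/\theta'=\sigma(r_j/\theta)
\end{equation}
for all $r\in R_C^\circ$. In this case we join $(x_j,\theta)$ to $(x_{j'},\theta')$ by a \emph{link} carrying $\sigma$. In the opposite direction the link carries $\sigma^{-1}$. Loops and parallel links are allowed.

The argument rests on three claims, which we prove afterwards.

\begin{claim}\label{cl:link}
Equation \eqref{eq:link} holds for all $r\in R_C$.
\end{claim}

\begin{claim}\label{cl:closed}
The bijections along any closed walk of links compose to the identity.
\end{claim}

By Claim \ref{cl:closed}, we can choose a $\theta$-class $K(x,\theta)$ for every node so that every link maps the class chosen at one end to the class chosen at the other. To do so, choose a class at one node of each connected component, and transport it along the links. Put
\[
L'(x)=L(x)\cap\bigcap_\theta K(x,\theta),
\]
where $\theta$ ranges over the maximal congruences of $L(x)$.

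\begin{claim}\label{cl:smaller}
The lists $L'$ are arc consistent.
\end{claim}

If some $L(x)$ has at least two elements, then it has a maximal congruence, and $L'(x)$ is a proper subset of $L(x)$. This contradicts minimality. It remains to prove the claims.

\medskip\noindent\textbf{Proof of Claim \ref{cl:link}.}
Let $Q$ be the image of $R_C$ in $(L(x_j)/\theta)\times(L(x_{j'})/\theta')$. By (F2), $Q^\circ$ is the image of $R_C^\circ$, which is the graph of $\sigma$. In particular $\sigma$ is an isomorphism. Identify the two factors through $\sigma$, so that $Q^\circ$ is the diagonal. If $(a,b)\in Q$, then the ideal $Q^\circ$ contains
\[
(a,b)(a,a)=(a,ab)\qquad\text{and}\qquad(a,b)(b,b)=(ab,b).
\]
Hence $a=ab=b$.

\medskip\noindent\textbf{Proof of Claim \ref{cl:closed}.}
Take a closed walk of positive length at $(x,\theta)$, and let $\tau$ be the resulting permutation of $L(x)/\theta$. Each link of the walk gives a step $\{(r_j,r_{j'}):r\in R_C\}$. Let $E\subseteq L(x)^2$ be the composition of these steps. By arc consistency, every element of $L(x)$ has an out-neighbour in $E$. By Claim \ref{cl:link}, $(a,b)\in E$ implies $b/\theta=\tau(a/\theta)$.

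Suppose that $\tau$ is not the identity, and let $Y$ be the union of the classes that $\tau$ moves. The image of a moved class is again a moved class. So the digraph $E\cap Y^2$ on $Y$ has no sinks and no loops. Take a shortest directed cycle in it, and let $Y'$ be its vertex set. The cycle has length at least two. There is no further arc within $Y'$, since such an arc would give a shorter cycle. Thus the path relation $E\cap(Y')^2$ is a directed cycle of length at least two, a contradiction.

\medskip\noindent\textbf{Proof of Claim \ref{cl:smaller}.}
Lemma \ref{lem:classes}(c), with $A=B=L(x)$ and $\beta=A^2$, shows that $L'(x)$ is nonempty.

Let $C$ be a constraint on $(x_1,\dots,x_n)$, let $j$ be a position, and let $b\in L'(x_j)$. We work in $A=R_C^\circ$, which is strong by (F1). Let $\alpha_1,\dots,\alpha_k$ be the distinct congruences of the form $\alpha^C_{j',\theta'}$. For $\alpha_i=\alpha^C_{j',\theta'}$, put
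\[
K_i=\{r\in A:r_{j'}\in K(x_{j'},\theta')\}.
\]
This is a class of $\alpha_i$, and it does not depend on the pair $(j',\theta')$ used to describe $\alpha_i$. Indeed, two different pairs that give the same congruence have different positions, so they define a link, and the chosen classes agree along links.

Let $\beta$ be the kernel of the projection of $A$ onto $L(x_j)$, and let $B=\{r\in A:r_j=b\}$. If $\beta\subseteq\alpha_i$, then $\alpha_i=\alpha^C_{j,\theta}$ for a maximal congruence $\theta$ of $L(x_j)$. In that case $B\subseteq K_i$, because $b\in K(x_j,\theta)$. By Lemma \ref{lem:classes}(c), there is a tuple $r\in B\cap K_1\cap\dots\cap K_k$. It satisfies $r_j=b$ and $r_{j'}\in L'(x_{j'})$ for every $j'$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obstruction}]
Condition 1 implies condition 2, because totally symmetric operations are cyclic.

Assume condition 2. A cyclic operation of arity two is commutative. Suppose that a path relation $E$ is a directed cycle of length $k\ge2$. Then $k\le|D|$. Apply a conservative cyclic polymorphism of arity $k$ to the $k$ arcs of $E$, in their cyclic order. The result is a loop in $E$, which is impossible. So condition 3 holds.

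Condition 3 implies condition 1 by Lemma \ref{lem:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
By Theorem \ref{thm:obstruction}, Algorithm \ref{alg} has an accepting run if and only if $\cH$ has no conservative set polymorphism. Its first test can be done in polynomial space by trying all binary operation tables. A step is specified by a relation, two positions, and one list for each position, and it can be computed from these data in polynomial time. Apart from this, the algorithm stores one binary relation on $D$. So it runs in nondeterministic polynomial space. By Savitch's theorem, and since PSPACE is closed under complement, the problem is in PSPACE.

For hardness, take a rule system of arity $2$ and form $\cB^\sharp$. Its two relations are graphs of partial bijections. If $t$ is not reachable, then $\cB^\sharp$ has a conservative set polymorphism, by Lemmas \ref{lem:B} and \ref{lem:layers}(a). If $t$ is reachable, then $\cB^\sharp$ has no cyclic polymorphism of arity $p$, by Lemmas \ref{lem:B} and \ref{lem:layers}(b), and so it has no set polymorphism. Lemma \ref{lem:rules} completes the proof.
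\end{proof}

\section{Two Questions on Related Recognition Problems}

For symmetric polymorphisms of all arities, Corollary \ref{cor:more} gives only a lower bound. The conservative version of that problem is PSPACE-complete by Theorems \ref{thm:obstruction} and \ref{thm:lists}. The proof of its upper bound restricts relations to arbitrary subsets of the domain, so it does not apply without lists.

\begin{question}
Can one decide in exponential time whether a structure has symmetric polymorphisms of all arities?
\end{question}

The digraphs in Theorem \ref{thm:main} contain many oriented cycles, and our reduction says nothing about targets that are themselves trees.

\begin{question}
What is the complexity of deciding whether an oriented tree has tree duality?
\end{question}

\end{document}
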